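\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Max}{\mathcal{M}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\sgn}{\mathtt{sgn}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\uh}{\widehat{u}}

\title{Strong Consistency of the Manifold-Hilbert Kernel\\ under Sharp Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel smoothing with the Hilbert kernel interpolates the training data and has no tuning parameter. Devroye, Gy\"orfi and Krzy\.zak proved that it is weakly consistent for bounded labels and any density on $\R^d$, and Wang and Scott extended this to complete Riemannian manifolds. Almost sure convergence is known to fail at individual points. We prove that the integrated error nevertheless converges almost surely, on every Riemannian manifold, and we determine the exact moment condition on the labels. For $p>1$, strong $L_p$-consistency holds whenever $\E|Y|^p<\infty$. For $p=1$, it holds whenever $\E|Y|\log(e+|Y|)<\infty$, and no weaker moment condition guarantees even weak consistency. As an application, we construct on every Riemannian manifold an ensemble of histogram classifiers that interpolates and is strongly consistent.
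\end{abstract}

\section{Introduction}

The Hilbert kernel estimate \cite{shepard,dgk} is one of the simplest learning rules that fit noisy data exactly and still generalize. It averages the labels with weights proportional to the inverse $d$-th power of distance, where $d$ is the dimension. Wang and Scott \cite{ws} carried the estimate over to Riemannian manifolds and showed that, on the sphere, it is an ensemble method. Their guarantee, like the Euclidean one, gives convergence in probability for bounded labels. Much more is known for classical rules that do not interpolate: they converge almost surely under minimal moment conditions \cite{dgkl,hkw}.

We show that the Hilbert kernel estimate has the same strong guarantees, with one exception. In $L_p$ with $p>1$, a finite $p$-th moment suffices. In $L_1$, one extra logarithm is both sufficient and necessary. No curvature, compactness or completeness assumption is made on the manifold, and the density is arbitrary. To our knowledge, the results are new on $\R^d$ as well, and the almost sure convergence is new even for bounded labels.

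\subsection{Problem statement}

Let $M$ be a connected smooth Riemannian manifold of dimension $d\ge1$, with geodesic distance $\dist_M$ and volume measure $\lambda_M$. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ on $M\times\R$ with $\E|Y|<\infty$. Write $D^n$ for the first $n$ training pairs, $\mu$ for the law of $X$, and $m(x):=\E[Y|X=x]$. Given a kernel $K$ that is infinite on the diagonal and finite and positive elsewhere, the \emph{kernel smoothing estimate} is
\begin{equation}\label{eq:estimate}
\mh_n(x):=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x):=\frac{K(x,X_i)}{\sum_{j=1}^nK(x,X_j)}
\end{equation}
for $x\notin\{X_1,\dots,X_n\}$, and $\mh_n(X_i):=Y_i$. Throughout, $\mu$ has no atoms, so the $X_i$ are almost surely distinct. For $1\le p<\infty$, the \emph{$L_p$-error} is
\[
J_{n,p}:=\int_M|\mh_n-m|^p\,d\mu .
\]
The estimate is \emph{weakly} $L_p$-consistent if $J_{n,p}\to0$ in probability, and \emph{strongly} $L_p$-consistent if $J_{n,p}\to0$ almost surely.

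The main theorem of Wang and Scott \cite[Theorem 3.2]{ws} concerns the \emph{manifold-Hilbert kernel} $K=\dist_M^{-d}$. It assumes that $M$ is complete, $X$ has a density and $Y$ is bounded. It concludes that $\mh_n(x)\to m(x)$ in probability for $\mu$-almost every $x$, and that $J_{n,1}\to0$ in probability.

\textbf{Main problem.} Decide whether this estimate is strongly consistent, and find the weakest moment condition on $Y$ under which it is consistent for all densities.

\subsection{Outline of approach and contributions}

Two standard routes are closed. One cannot integrate an almost sure pointwise limit, because $\mh_n(x)$ need not converge almost surely (Example~\ref{ex:pointwise}). One also cannot pass to unbounded labels through Stone's domination condition \cite{stone},
\begin{equation}\label{eq:stone}
\E\sum_{i=1}^nW_{n,i}(X)g(X_i)\le C\,\E g(X)\qquad\text{for all $n$ and all $g\ge0$},
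\end{equation}
because the example in Section~\ref{sec:lower} violates it.

Instead, we use the fact that multiplying a distance by a constant changes the kernel only by a constant. This lets us dominate the estimate by a maximal function with enlarged balls, which is well behaved in every separable metric space. A duality argument then bounds the effect of deleting one observation, and this gives enough concentration for almost sure convergence.

\textbf{Our contributions.} Theorem~\ref{thm:main} establishes strong $L_p$-consistency for every $p\ge1$, as well as pointwise convergence in mean for all integrable labels. Theorem~\ref{thm:sharp} shows that its moment conditions cannot be weakened on any manifold. Both theorems allow $\dist_M$ to be replaced by any locally equivalent metric. Using this freedom, Corollary~\ref{cor:ensemble} extends the existence of consistent interpolating ensembles in \cite{ws} from spheres to all manifolds, and from weak to strong consistency.

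\subsection{Related work}

\textbf{Interpolating kernel regression.} Inverse distance weighting goes back to Shepard \cite{shepard}. Devroye, Gy\"orfi and Krzy\.zak \cite{dgk} proved weak consistency on $\R^d$ for bounded labels and showed that pointwise strong consistency fails. Their paper and \cite{ws} are the closest to ours. Mitra and Sire \cite{ms} showed, under regularity conditions, that the mean squared error at $x$ is asymptotic to $\mathrm{Var}(Y|X=x)/\log n$. Barzilai, Kornowski and Shamir \cite{bks} studied the limiting expected classification error for exponents other than $d$. Belkin, Rakhlin and Tsybakov \cite{brt} obtained minimax rates for different singular kernels with a tuned bandwidth.

\textbf{Strong consistency of local averaging.} Stone \cite{stone} introduced condition \eqref{eq:stone}. Strong consistency with unbounded labels is known for nearest neighbor estimates \cite{dgkl} and for certain kernel and partitioning estimates \cite{hkw}. From this literature we borrow the plan of first proving concentration for bounded labels and then controlling the large labels. For the second step we truncate and pass to a geometric subsequence, an idea of Etemadi \cite{etemadi} that is used for regression in \cite{hkw}. Gy\"orfi, Pestov, Walk and Weiss \cite{gpww} recently weakened \eqref{eq:stone} for nearest neighbor regression in metric spaces. They obtain convergence in mean, at the price of higher moments.

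\textbf{Maximal functions.} Enlarging the ball in the denominator of the Hardy--Littlewood maximal function is a device of Nazarov, Treil and Volberg \cite{ntv}. The role of $L\log L$ in the integrability of maximal functions is classical \cite{stein}. That theory does not yield our lower bound, since $\mh_n$ averages over scales where the maximal function takes a supremum.

\textbf{Interpolating ensembles.} Weighted random partitions were introduced in \cite{ws}. Arnould, Boyer and Scornet \cite{abs} proved that interpolating median forests are consistent for regression in a Euclidean setting. Our ensemble builds on the known representation of the Laplace kernel by random axis-parallel partitions \cite{rr,mondrian}.

\section{Background on Metrics and Maximal Functions}

\begin{definition}
A metric $\rho$ on $M$ is \emph{admissible} if it induces the topology of $M$ and every point has a neighborhood on which $\kappa^{-1}\dist_M\le\rho\le\kappa\,\dist_M$ for some constant $\kappa$.
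\end{definition}

The main example is $\dist_M$ itself. In any sufficiently small chart, an admissible metric is bi-Lipschitz equivalent to the Euclidean one. We fix an admissible $\rho$ and write $B(x,r):=\{z:\rho(x,z)\le r\}$. The norm of $L_q(\mu)$ is $\|\cdot\|_q$. The letter $C$ denotes finite constants that depend only on $d$ and on the exponents in the statement at hand. In particular, they never depend on $\mu$.

\begin{lemma}[Lebesgue points]\label{lem:lebesgue}
Suppose that $\mu$ has a density with respect to $\lambda_M$, and let $g\in L_1(\mu)$. For $\mu$-almost every $x$, the ratio $\mu(B(x,r))/r^d$ is bounded away from $0$ and $\infty$ as $r\to0$, and
\[
\lim_{r\to0}\frac1{\mu(B(x,r))}\int_{B(x,r)}|g-g(x)|\,d\mu=0 .
\]
\end{lemma}
\begin{proof}
Cover $M$ by countably many bi-Lipschitz charts, and let $f$ be the Lebesgue density of $\mu$ in one of them. For small $r$, the ball $B(x,r)$ lies in the chart, between Euclidean balls about $x$ with radii comparable to $r$. Both claims therefore hold at every Euclidean Lebesgue point of $f$ and $gf$ with $f(x)>0$, since $|g-g(x)|f\le|gf-g(x)f(x)|+|g(x)||f-f(x)|$.
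\end{proof}

For $x$ in the support of $\mu$, which has full measure, define
\[
\Max g(x):=\sup_{r>0}\frac1{\mu(B(x,5r))}\int_{B(x,r)}|g|\,d\mu .
\]
Rational radii suffice by right continuity, so $\Max g$ is measurable. The next lemma is standard (see \cite{ntv}). We include the proof to make clear that it uses no geometry.

\begin{lemma}\label{lem:maximal}
For all $t>0$ we have $\mu\{\Max g>t\}\le\|g\|_1/t$. For $1<q<\infty$ we have $\|\Max g\|_q\le C\|g\|_q$. If $|g|\log(e+|g|)$ is $\mu$-integrable, then so is $\Max g$.
\end{lemma}
\begin{proof}
Consider the balls of radius at most $r_0$ that satisfy $t\mu(B(x,5r))<\int_{B(x,r)}|g|\,d\mu$. By the $5r$-covering lemma, there is a disjoint subfamily whose fivefold enlargements cover all of these balls. The subfamily is countable because its members have positive measure. Summing over it and letting $r_0\to\infty$ proves the first claim. Applying that claim to $g\I\{|g|>t\}$ gives $\mu\{\Max g>2t\}\le t^{-1}\int_{|g|>t}|g|\,d\mu$. The other two claims follow by integrating this against $t^{q-1}dt$ on $(0,\infty)$ and against $dt$ on $(1,\infty)$.
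\end{proof}

We also need two classical moment inequalities. Rosenthal's inequality \cite{rosenthal} states that, for independent $\xi_i\ge0$ and $q\ge1$,
\begin{equation}\label{eq:rosenthal}
\E\Big(\sum_i\xi_i\Big)^q\le C\Big(\sum_i\E\xi_i\Big)^q+C\sum_i\E\xi_i^q .
\end{equation}
Next, let $F$ be a bounded function of finitely many independent variables, and let $F_i$ be any bounded function of all but the $i$-th of them. Then for $q\ge2$,
\begin{equation}\label{eq:deletion}
\big(\E|F-\E F|^q\big)^{2/q}\le C\sum_i\big(\E|F-F_i|^q\big)^{2/q}.
\end{equation}
This is a moment form of the Efron--Stein inequality. To see it, note that $F$ and $F-F_i$ have the same $i$-th Doob martingale difference, whose $L_q$-norm is thus at most $2(\E|F-F_i|^q)^{1/q}$. Then apply Burkholder's square function inequality \cite{burkholder} and Minkowski's inequality.

\section{The Manifold-Hilbert Kernel with Unbounded Labels}

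\begin{definition}
The \emph{Hilbert kernel} of an admissible metric $\rho$ is $K(x,z):=\rho(x,z)^{-d}$, with $K(x,x):=\infty$.
\end{definition}

From now on, $\mh_n$ is the estimate \eqref{eq:estimate} with this kernel. Taking $\rho=\dist_M$ gives exactly the estimate of \cite{ws}. For $y\ge0$, let
\[
\ell_p(y):=\begin{cases}\log(e+y)&:p=1\\ 1&:p>1,\end{cases}\qquad\qquad\Phi_p(y):=y^p\,\ell_p(y).
\]

\begin{theorem}\label{thm:main}
Suppose that $X$ has a density with respect to $\lambda_M$ and that $\E|Y|<\infty$. Then
\begin{compactenum}
\item $\E|\mh_n(x)-m(x)|\to0$ for $\mu$-almost every $x\in M$;
\item for every $p\in[1,\infty)$ with $\E\Phi_p(|Y|)<\infty$, we have $J_{n,p}\to0$ almost surely and $\E J_{n,p}\to0$.
\end{compactenum}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix any $M$, any admissible $\rho$, and $p\in[1,\infty)$. Let $\Phi:[0,\infty)\to[0,\infty)$ be a Borel function with $\liminf_{y\to\infty}\Phi(y)/\Phi_p(y)=0$. Then there is a distribution of $(X,Y)$ such that
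\begin{compactenum}
\item $X$ has a bounded, compactly supported density, $Y=m(X)\ge0$, and $\E[Y+\Phi(Y)]<\infty$;
\item $J_{n_j,p}\to\infty$ almost surely along a deterministic sequence $n_j\to\infty$.
\end{compactenum}
\end{theorem}

In words, a moment condition $\E\Phi(|Y|)<\infty$ guarantees $L_p$-consistency for all densities if and only if $\liminf_{y\to\infty}\Phi(y)/\Phi_p(y)>0$. The answer is the same for weak and strong consistency.

Part 1 of Theorem~\ref{thm:main} has no almost sure version. This was observed for Euclidean data in \cite{dgk}, and it is true on every manifold.

\begin{example}\label{ex:pointwise}
Let $X$ have a density and let $Y$ be an independent uniform sign, so that $m=0$. For $\mu$-almost every $x$, the variables $\xi_i:=K(x,X_i)$ have infinite mean by Lemma~\ref{lem:lebesgue}. Kesten \cite{kesten} proved that positive i.i.d.\ variables with infinite mean satisfy $\limsup_n\xi_n/(\xi_1+\dots+\xi_{n-1})=\infty$ almost surely. Thus $\limsup_nW_{n,n}(x)=1$, and $\limsup_n|\mh_n(x)|=1$ almost surely.
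\end{example}

\section{Proof of Theorem~\ref{thm:main}}

The first subsection bounds the weight that one point receives against an independent sample. The second turns these bounds into concentration inequalities, and the third derives an almost sure bound on the contribution of large labels. These three subsections use only that $\mu$ is an atomless probability measure on a separable metric space. The density enters in the last subsection.

\subsection{Weights against a reference sample}

Let $A=(A_1,\dots,A_N)$ be i.i.d.\ with law $\mu$, where $N\ge1$. For $x\notin\{A_1,\dots,A_N\}$, define
\[
S_A(x):=\sum_{j=1}^NK(x,A_j),\qquad w_A(x,z):=\frac1{1+\rho(x,z)^dS_A(x)} .
\]
The excluded case is null, whether we fix $x$ or fix $A$, and we ignore it. Observe that $W_{n,i}(x)=w_A(x,X_i)$ when $A$ consists of the other $n-1$ training points. For $g,h\ge0$, put
\[
T_Ag(x):=N\!\int w_A(x,z)g(z)\,\mu(dz),\qquad T_A^*h(z):=N\!\int w_A(x,z)h(x)\,\mu(dx),\qquad R_A:=T_A1 .
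\]

\begin{lemma}\label{lem:row}
Let $g,h\ge0$.
\begin{compactenum}[(i)]
\item For every $x$ and $q\ge0$, we have $\E R_A(x)^q\le C$.
\item For $\mu$-almost every $x$, we have $T_Ag(x)\le5^dR_A(x)\,\Max g(x)$.
\item For $1<q<\infty$, we have $\|T_A^*h\|_q\le C\|R_Ah\|_q$.
\end{compactenum}
\end{lemma}
\begin{proof}
(i) Take one more independent point $A_0\sim\mu$ and independent standard exponential variables $\eta_0,\dots,\eta_N$. The variables $\tau_j:=\eta_j\,\rho(x,A_j)^d$ are i.i.d.\ with a continuous distribution function $G$. Let $\tau:=\min_{1\le j\le N}\tau_j$. Given $A$ and $A_0$, the variables $\tau_0$ and $\tau$ are independent exponentials with rates $K(x,A_0)$ and $S_A(x)$. Hence $\Pr\{\tau_0\le\tau|A,A_0\}=w_A(x,A_0)$, and so
\[
R_A(x)=N\Pr\{\tau_0\le\tau|A\}=\E[NG(\tau)|A].
\]
Now $G(\tau)$ is the minimum of $N$ independent uniform variables, so $\Pr\{NG(\tau)>t\}\le e^{-t}$. Jensen's inequality gives $\E R_A(x)^q\le\Gamma(q+1)$ for $q\ge1$, and smaller $q$ follow.

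(ii) The function $\phi(r):=(1+r^dS_A(x))^{-1}$ decreases to zero and satisfies $\phi(r/5)\le5^d\phi(r)$. By Tonelli's theorem,
\begin{align*}
T_Ag(x)&=N\int_0^\infty|\phi'(r)|\int_{B(x,r)}g\,d\mu\,dr
\le N\,\Max g(x)\int_0^\infty|\phi'(r)|\,\mu(B(x,5r))\,dr\\
&=N\,\Max g(x)\int\phi(\rho(x,z)/5)\,\mu(dz)\le5^dR_A(x)\,\Max g(x).
\end{align*}

(iii) Let $q'$ be conjugate to $q$. By (ii), H\"older's inequality and Lemma~\ref{lem:maximal},
\[
\int g\,T_A^*h\,d\mu=\int h\,T_Ag\,d\mu\le5^d\|R_Ah\|_q\|\Max g\|_{q'}\le C\|R_Ah\|_q\|g\|_{q'}.
\]
Take the supremum over $g\ge0$ with $\|g\|_{q'}\le1$.
\end{proof}

The next lemma integrates over the query point $x$ with the training point $z$ held fixed.

\begin{lemma}\label{lem:column}
For every $z\in M$ and $p,q\ge1$,
\[
\bigg(\E\Big(\int w_A(x,z)^p\,\mu(dx)\Big)^q\bigg)^{1/q}\le\int\big(\E\,w_A(x,z)^{pq}\big)^{1/q}\,\mu(dx)\le\frac{C\ell_p(N)}N .
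\]
\end{lemma}
\begin{proof}
The first inequality is Minkowski's. For the second, fix $x\neq z$ and let $\nu$ be the number of $A_j$ in $B(z,\rho(x,z))$. Each of these is within distance $2\rho(x,z)$ of $x$, so $w_A(x,z)\le2^d/(1+\nu)$. The variable $\nu$ is binomial with parameters $N$ and $u(x):=\mu(B(z,\rho(x,z)))$. By the Chernoff bound,
\[
\E(1+\nu)^{-pq}\le(1+Nu(x)/2)^{-pq}+e^{-Nu(x)/8}\le C(1+Nu(x))^{-pq}.
\]
Finally, $u(X)$ is the distribution function of $\rho(X,z)$ evaluated at $\rho(X,z)$, so $\Pr\{u(X)\le t\}\le t$. Therefore
\[
\int(1+Nu)^{-p}\,d\mu\le\int_0^1(1+Nt)^{-p}\,dt\le C\ell_p(N)/N.\qedhere
\]
\end{proof}

\subsection{Deleting one observation}

\begin{lemma}\label{lem:bounded}
Suppose that $|Y|\le L$. Let $h$ be a bounded Borel function, $n\ge2$, and $F:=\int|\mh_n-h|\,d\mu$. Then
\[
\E(F-\E F)^4\le CL^4\,n^{-2}\log^4(e+n).
\]
\end{lemma}
\begin{proof}
Let $\mh^{(i)}$ and $F_i$ be computed without the $i$-th observation. Since $\mh_n=(1-W_{n,i})\mh^{(i)}+W_{n,i}Y_i$, we have $|F-F_i|\le2L\int W_{n,i}\,d\mu$. Condition on $X_i$ and apply Lemma~\ref{lem:column} with $N=n-1$, $p=1$ and $q=4$. This gives $(\E|F-F_i|^4)^{1/4}\le CL\log(e+n)/n$. Now use \eqref{eq:deletion}.
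\end{proof}

For unbounded labels we need a bound in terms of moments. Let $V\ge0$ be an integrable variable, jointly distributed with $X$, and let $g(x):=\E[V|X=x]$. Define
\[
\beta_1(V):=\int\Max g\,d\mu,\qquad\beta_p(V):=\E V^p\quad(p>1).
\]
Both quantities are monotone in $V$.

\begin{proposition}\label{prop:variance}
Let $p\ge1$, $N\ge2$ and $k\le4N$. Let $(Z_i,V_i)_{i\le k}$ be i.i.d.\ copies of $(X,V)$, independent of $A$. Put
\[
U(x):=\sum_{i=1}^kV_i\,w_A(x,Z_i),\qquad F:=\int U^p\,d\mu .
\]
Then $\E F\le C\beta_p(V)$. If $V$ is bounded, then also $\mathrm{Var}\,F\le C\ell_p(N)^2N^{-1}\,\E V^{2p}$.
\end{proposition}
\begin{proof}
\emph{Step 1: moments.} We claim that, for $q>1$ and $b\ge0$,
\begin{equation}\label{eq:moment}
\E\int R_A^b\,U^q\,d\mu\le C\,\E V^q .
\end{equation}
We prove this for all $N\ge1$ and $0\le k\le8N$, so that it remains available after a point is deleted. Let $g_q(z):=\E[V^q|X=z]$. By \eqref{eq:rosenthal} and Lemma~\ref{lem:row}(ii),
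\[
\E[U(x)^q|A]\le CR_A(x)^q\,\Max g(x)^q+CN\int w_A(x,z)^qg_q(z)\,\mu(dz).
\]
Multiply by $R_A(x)^b$, take expectations, and integrate over $x$. By Lemmas~\ref{lem:row}(i) and~\ref{lem:maximal}, the first term contributes at most $C\|g\|_q^q\le C\E V^q$. For the second term, the Cauchy--Schwarz inequality and Lemmas~\ref{lem:row}(i) and~\ref{lem:column} give, for each $z$,
\[
\int\E\big[R_A(x)^bw_A(x,z)^q\big]\,\mu(dx)\le C\int\big(\E\,w_A(x,z)^{2q}\big)^{1/2}\mu(dx)\le C/N .
\]
So the second term contributes at most $C\int g_q\,d\mu=C\E V^q$. This proves \eqref{eq:moment}, and with it the bound on $\E F$ for $p>1$. For $p=1$, Lemma~\ref{lem:row} gives $\E F=(k/N)\E\int T_Ag\,d\mu\le C\beta_1(V)$.

\emph{Step 2: deleting a reference point.} From here on $V$ is bounded. Let $A':=(A_1,\dots,A_{N-1})$, and let $U'$ and $F'$ be computed with $A'$ in place of $A$. For $x\neq z$,
\[
0\le w_{A'}(x,z)-w_A(x,z)=w_{A'}(x,z)\,\frac{K(x,A_N)}{K(x,z)+S_A(x)}\le w_{A'}(x,z)\,w_{A'}(x,A_N).
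\]
Thus $0\le U'-U\le U'\,w_{A'}(\cdot,A_N)$, and
\[
0\le F'-F\le p\int U'(x)^p\,w_{A'}(x,A_N)\,\mu(dx)=\frac p{N-1}\,T_{A'}^*\big((U')^p\big)(A_N).
\]
The point $A_N$ has law $\mu$ and is independent of $(A',U')$. By Lemma~\ref{lem:row}(iii) and \eqref{eq:moment},
\[
\E(F'-F)^2\le CN^{-2}\,\E\int R_{A'}^2\,(U')^{2p}\,d\mu\le CN^{-2}\,\E V^{2p}.
\]

\emph{Step 3: deleting a labeled point.} Let $U''$ and $F''$ be computed without $(Z_k,V_k)$, so that $U=U''+V_kw_A(\cdot,Z_k)$. Put $\Delta:=V_k^p\int w_A(x,Z_k)^p\,\mu(dx)$. Conditioning on $(Z_k,V_k)$ and using Lemma~\ref{lem:column}, we get
\[
\E\Delta^2\le C\ell_p(N)^2N^{-2}\,\E V^{2p}.
\]
If $p=1$, then $F-F''=\Delta$. If $p>1$, the inequality $(u+v)^p-u^p\le C(v^p+u^{p-1}v)$ gives
\[
0\le F-F''\le C\Delta+CN^{-1}V_kH(Z_k),\qquad H:=T_A^*\big((U'')^{p-1}\big).
\]
Let $p'$ be conjugate to $p$, so that $(p-1)p'=p$. Since $H$ is independent of $Z_k$, Lemma~\ref{lem:row}(iii) and \eqref{eq:moment} yield
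\[
\E H(Z_k)^{2p'}=\E\|H\|_{2p'}^{2p'}\le C\,\E\int R_A^{2p'}(U'')^{2p}\,d\mu\le C\,\E V^{2p}.
\]
By H\"older's inequality, $\E[V_k^2H(Z_k)^2]\le C\E V^{2p}$. Hence $\E(F-F'')^2\le C\ell_p(N)^2N^{-2}\E V^{2p}$ for every $p\ge1$.

By symmetry, Steps 2 and 3 cover each of the $N+k\le5N$ independent variables on which $F$ depends. Inequality \eqref{eq:deletion} with $q=2$ completes the proof.
\end{proof}

\subsection{An almost sure bound for large labels}

The kernel does not change with $n$, so adding training points can only decrease the existing weights. We use this to treat a whole dyadic range of sample sizes at once.

\begin{proposition}\label{prop:tail}
Let $(X_i,V_i)$ be i.i.d.\ copies of $(X,V)$, where $V\ge0$ and $\E\Phi_p(V)<\infty$. Put
\[
I_n(V):=\int\Big(\sum_{i=1}^nW_{n,i}(x)V_i\Big)^p\mu(dx).
\]
Then $\E I_n(V)\le C\beta_p(V)$ for $n>4$, and $\limsup_nI_n(V)\le C\beta_p(V)$ almost surely.
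\end{proposition}
\begin{proof}
In this proof $N$ ranges over $\{2,4,8,\dots\}$. Let $A:=(X_1,\dots,X_N)$ and $\widetilde A:=(X_{N+1},\dots,X_{2N})$. Simultaneously for all $2N<n\le4N$,
\begin{equation}\label{eq:split}
\sum_{i=1}^nW_{n,i}(x)V_i\le\sum_{i=1}^NV_i\,w_{\widetilde A}(x,X_i)+\sum_{i=N+1}^{4N}V_i\,w_A(x,X_i).
\end{equation}
Each sum on the right has the form of $U$ in Proposition~\ref{prop:variance}. This proves the bound on $\E I_n(V)$.

Replace every $V_i$ in these two sums by $V_i\I\{\Phi_p(V_i)\le N\}$, and let $F_{N,1}$ and $F_{N,2}$ be the $\mu$-integrals of the $p$-th powers of the resulting sums. We have
\[
\sum_N4N\Pr\{\Phi_p(V)>N\}\le8\,\E\Phi_p(V)<\infty .
\]
By the Borel--Cantelli lemma, almost surely the replacement changes nothing for all large $N$. For such $N$,
\begin{equation}\label{eq:block}
\max_{2N<n\le4N}I_n(V)\le2^{p-1}(F_{N,1}+F_{N,2}).
\end{equation}

For $v>0$, summing over powers of two and using $\ell_p(\Phi_p(v))\le2\ell_p(v)$ gives
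\[
v^{2p}\sum_{N\ge\Phi_p(v)}\frac{\ell_p(N)^2}N\le C\,\frac{v^{2p}\,\ell_p(\Phi_p(v))^2}{\Phi_p(v)}\le C\,\Phi_p(v).
\]
Proposition~\ref{prop:variance} therefore implies, for $s=1,2$,
\[
\sum_N\mathrm{Var}\,F_{N,s}\le C\sum_N\frac{\ell_p(N)^2}N\,\E\big[V^{2p}\I\{\Phi_p(V)\le N\}\big]\le C\,\E\Phi_p(V)<\infty .
\]
Hence $F_{N,s}-\E F_{N,s}\to0$ almost surely. Since $\E F_{N,s}\le C\beta_p(V)$, the result follows from \eqref{eq:block}.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

For integers $L\ge0$, define
\[
Y^{(L)}:=Y\I\{|Y|\le L\},\qquad V^{(L)}:=|Y|\I\{|Y|>L\},
\]
and let $m_L$ and $g_L$ be their conditional expectations given $X$. Then $|m-m_L|\le g_L$, and $g_L\to0$ both $\mu$-almost everywhere and in $L_1(\mu)$.

\textbf{Part 1.} Fix $x$ such that $|m(x)-m_L(x)|\le g_L(x)\to0$ and the conclusions of Lemma~\ref{lem:lebesgue} hold for every $m_L$ and $g_L$. These conditions hold $\mu$-almost everywhere. Let $\xi_i:=K(x,X_i)$ and $S_n:=\xi_1+\dots+\xi_n$. For large $t$, the probability $\Pr\{\xi_1\ge t\}=\mu(B(x,t^{-1/d}))$ lies between two positive multiples of $1/t$. The lower bound gives $\E\xi_1=\infty$, so $S_n/n\to\infty$ almost surely. The upper bound shows that $\max_{i\le n}\xi_i/n$ is bounded in probability. Consequently,
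\begin{equation}\label{eq:maxweight}
\E\max_{i\le n}W_{n,i}(x)\to0 .
\end{equation}

Now let $h\ge0$ be $\mu$-integrable, and suppose that $\epsilon(\delta):=\sup_{0<r\le\delta}\mu(B(x,r))^{-1}\int_{B(x,r)}h\,d\mu$ tends to zero with $\delta$. We claim that
\begin{equation}\label{eq:local}
\E\sum_{i=1}^nW_{n,i}(x)h(X_i)\to0 .
\end{equation}
For $n\ge2$, the left side equals $\int\psi_n(\rho(x,z))h(z)\,\mu(dz)$, where $\psi_n(r):=n\E(1+r^dS_{n-1})^{-1}$. The function $\psi_n$ is continuous and decreases to zero, and $\int\psi_n(\rho(x,z))\,\mu(dz)=1$. Hence
\[
\int_{B(x,\delta)}\psi_n(\rho(x,z))h(z)\,\mu(dz)=\int_0^\infty\int_{B(x,\min(r,\delta))}h\,d\mu\;(-d\psi_n(r))\le\epsilon(\delta).
\]
The integral outside $B(x,\delta)$ is at most $\psi_n(\delta)\|h\|_1$. Choose $\delta'\in(0,\delta)$ such that $B(x,\delta)\setminus B(x,\delta')$ has positive measure. Then
\[
\psi_n(\delta)\,\mu\big(B(x,\delta)\setminus B(x,\delta')\big)\le\E\sum_{i=1}^nW_{n,i}(x)\I\{\rho(x,X_i)>\delta'\}\le\E\min\Big\{1,\frac n{(\delta')^dS_n}\Big\}\to0 .
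\]
So $\psi_n(\delta)\to0$, and letting $\delta\to0$ proves \eqref{eq:local}.

By the triangle inequality, $|\mh_n(x)-m(x)|$ is at most
\[
\Big|\sum_iW_{n,i}(x)\big(Y_i^{(L)}-m_L(X_i)\big)\Big|+\sum_iW_{n,i}(x)|m_L(X_i)-m_L(x)|+\sum_iW_{n,i}(x)V_i^{(L)}+g_L(x).
\]
Conditioning on $X_1,\dots,X_n$ shows that the first term has second moment at most $L^2\E\max_iW_{n,i}(x)$, which tends to zero by \eqref{eq:maxweight}. The mean of the second term tends to zero by \eqref{eq:local}. The mean of the third tends to $g_L(x)$, by \eqref{eq:local} with $h=|g_L-g_L(x)|$. Thus $\limsup_n\E|\mh_n(x)-m(x)|\le2g_L(x)$. Letting $L\to\infty$ proves part 1.

\textbf{Part 2.} Let $J^{(L)}_{n,p}$ be the $L_p$-error for the bounded labels $Y_i^{(L)}$, whose regression function is $m_L$. Part 1 and dominated convergence give $\E J^{(L)}_{n,1}\to0$. The bound in Lemma~\ref{lem:bounded} is summable in $n$, so $J^{(L)}_{n,1}\to0$ almost surely. Since $J^{(L)}_{n,p}\le(2L)^{p-1}J^{(L)}_{n,1}$, both conclusions hold for $J^{(L)}_{n,p}$. Moreover,
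\[
J_{n,p}\le3^{p-1}\Big(J^{(L)}_{n,p}+I_n(V^{(L)})+\E(V^{(L)})^p\Big).
\]
By Proposition~\ref{prop:tail}, both $\limsup_n\E J_{n,p}$ and, almost surely, $\limsup_nJ_{n,p}$ are at most
\[
C\beta_p(V^{(L)})+C\,\E(V^{(L)})^p
\]
for every $L$. The second term vanishes as $L\to\infty$, and so does the first if $p>1$.

Let $p=1$. Since $\Phi_1$ is convex, $\int\Phi_1(g_0)\,d\mu\le\E\Phi_1(|Y|)<\infty$. By Lemma~\ref{lem:maximal}, the functions $\Max g_L$ tend to zero in measure and are dominated by the integrable function $\Max g_0$. Hence $\beta_1(V^{(L)})\to0$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:lower}

The substantial case is $p=1$. We build a set of probability about $2^{-t}$ that, at a suitable sample size, receives average weight of order at least $t2^{-t}$. We then combine infinitely many such blocks. Until the transfer to $M$ at the end, we work in $\R^d$ with Lebesgue measure $\lambda$ and the admissible metric $\rho(x,z)=\max_i|x_i-z_i|$.

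\subsection{A multiscale density}

Fix an integer $t\ge1$ and a positive multiple $\Lambda$ of $2^{t+1}$. Put $k_l:=(1-2^{-l})\Lambda$ for $0\le l\le t$. By the \emph{$k$-th digit} of $x\in\R^d$ we mean $\lfloor8^kx_1\rfloor\bmod8$. Let $E_0:=[0,1)^d$, and for $0\le l<t$ let
\[
E_{l+1}:=\{x\in E_l:\text{the $k_{l+1}$-th digit of $x$ is }0\},\qquad G_l:=\{x\in E_l:\text{the $k_{l+1}$-th digit of $x$ is }4\}.
\]
The sets $G_l$ are disjoint, $\lambda(E_l)=8^{-l}$, and $\lambda(G_l)=8^{-l-1}$. Define
\[
f:=\sum_{l=0}^t4^l\,\I_{E_l}.
\]
Then $\int f\,d\lambda\le2$. Also, $f\le2\cdot4^t$ everywhere, and $f\le2\cdot4^l$ outside $E_{l+1}$. A \emph{level-$k$ cube} is a product of intervals of the form $[i8^{-k},(i+1)8^{-k})$ with $i\in\mathbb Z$.

\begin{lemma}\label{lem:potential}
For $0\le l<t$ and $x\in G_l$, we have
\[
\int_{\rho(x,z)>8^{-\Lambda}}K(x,z)f(z)\,dz\le C\,2^l\Lambda,
\]
where $C$ depends only on $d$.
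\end{lemma}
\begin{proof}
For $0\le k<\Lambda$, let $s(k):=\max\{j\le t:k_j\le k\}$. On a level-$k$ cube $Q$, the digits after the $k$-th are independent and uniform. Therefore
\[
\int_Qf\,d\lambda\le8^{-kd}\Big(\sum_{j\le s(k)}4^j+\sum_{j>s(k)}4^j8^{s(k)-j}\Big)\le3\cdot4^{s(k)}8^{-kd}.
\]
The ball $B(x,8^{-k})$ is covered by $3^d$ such cubes. If $k\ge k_{l+1}$, every point of the ball has $k_{l+1}$-th digit $3$, $4$ or $5$, so the ball misses $E_{l+1}$. In all cases,
\[
\int_{B(x,8^{-k})}f\,d\lambda\le C\,4^{\min(l,s(k))}8^{-kd}.
\]
Thus the shell $8^{-k-1}<\rho(x,z)\le8^{-k}$ contributes at most $C4^{\min(l,s(k))}$ to the integral in the statement. Exactly $2^{-j}\Lambda$ values of $k$ have $s(k)\ge j$. The total is therefore at most $C\sum_{j=0}^l4^j2^{-j}\Lambda\le C2^l\Lambda$.
\end{proof}

\begin{proposition}\label{prop:block}
There is $c>0$, depending only on $d$, with the following property. Given $t\ge1$, $a\in(0,1/2]$ and $\epsilon>0$, one can choose $\Lambda$ and $n$, with $n$ as large as desired, such that
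\[
\Pr\Big\{\int\sum_{i=1}^nW_{n,i}(x)\I\{X_i\in E_t\}\,\mu(dx)\ge c\,a\,t\,2^{-t}\Big\}\ge1-\epsilon
\]
for every atomless probability measure $\mu=af\lambda+\mu'$ in which the measure $\mu'$ is carried by points at distance at least $1$ from $E_0$.
\end{proposition}
\begin{proof}
Let $n:=\lfloor8^{d\Lambda}/(2^{d+3}4^ta)\rfloor$. Take $\Lambda$ so large that $n\ge2$, $a\Lambda\ge1$ and $an\Lambda\ge8^{d\Lambda}$. Let $A$ be a reference sample of size $n-1$, and fix $x\in G_l$.

We first bound $S_A(x)$. Since $\mu(B(x,8^{-\Lambda}))\le2^{d+1}4^ta\,8^{-d\Lambda}\le1/(4n)$, this ball contains a point of $A$ with probability at most $1/4$. By Lemma~\ref{lem:potential}, the expected contribution to $S_A(x)$ from points outside the ball is at most
\[
n(Ca2^l\Lambda+1)\le C_1an2^l\Lambda,
\]
where $C_1\ge1$ depends only on $d$. By Markov's inequality, with probability at least $1/2$ we have
\[
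S_A(x)\le\sigma:=4C_1an2^l\Lambda .
\]
Let $Q_k$ be the level-$k$ cube containing $x$. Because $\sigma\ge8^{d\Lambda}$, it follows that
\begin{equation}\label{eq:wlower}
\E\,w_A(x,z)\ge\frac1{2(1+8^{-kd}\sigma)}\ge\frac{8^{kd}}{4\sigma}\qquad\text{for }z\in Q_k\text{ and }k\le\Lambda .
\end{equation}

For $k_l\le k<k_{l+1}$, we have $Q_k\subseteq E_l$ and $\lambda(E_t\cap Q_k)=8^{l-t}8^{-kd}$. Hence, for $k_l\le k\le k_{l+1}-2$,
\[
\mu\big(E_t\cap(Q_k\setminus Q_{k+1})\big)\ge\tfrac12\,a\,4^t8^{l-t}8^{-kd}.
\]
These sets are disjoint, and there are $2^{-l-1}\Lambda-1\ge2^{-l-2}\Lambda$ of them. With \eqref{eq:wlower} we obtain
\[
\E\sum_{i=1}^nW_{n,i}(x)\I\{X_i\in E_t\}=n\int_{E_t}\E\,w_A(x,z)\,\mu(dz)\ge n\,2^{-l-2}\Lambda\,\frac{a\,4^t8^{l-t}}{8\sigma}=\frac{2^{l-t}}{128\,C_1}.
\]
Since $\mu(G_l)\ge a2^{-l}/8$, each of the $t$ sets $G_l$ contributes at least $a2^{-t}/(1024\,C_1)$ to the mean of the integral in the statement. Set $c:=1/(2048\,C_1)$, so that this mean is at least $2cat2^{-t}$.

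Finally, apply Lemma~\ref{lem:bounded} with labels $\I\{X_i\in E_t\}$ and $h=0$. It shows that the fourth central moment of the integral tends to zero as $\Lambda\to\infty$, uniformly in $\mu$. As $cat2^{-t}$ does not depend on $\Lambda$, Markov's inequality gives the claim for all large $\Lambda$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:sharp}}

Since $y/\Phi_p(y)\to0$, we may replace $\Phi(y)$ by $y+\Phi(y)$. The moment requirement then reads $\E\Phi(Y)<\infty$.

\textbf{The case $p=1$.} For $j\ge0$, let $h_j:=4^{-j-1}$ and $H_j:=[2h_j,3h_j)\times[0,h_j)^{d-1}$. Each cube $H_j$ lies in $[0,1]^d$, has side $h_j$, and is at distance at least $h_j$ from all the others. For $j\ge1$, the hypothesis on $\Phi$ lets us choose $y_j\ge16$ such that $t_j:=\lfloor\log_{16}y_j\rfloor$ satisfies
\[
\Phi(y_j)\le2^{-j}t_jy_j\qquad\text{and}\qquad j2^{-t_j}\le h_j^d .
\]
Set $a_j:=j2^{t_j}/(t_jy_j)$, and note that $a_j4^{t_j}\le j2^{-t_j}\le h_j^d$. Apply Proposition~\ref{prop:block} with $(t,a,\epsilon)=(t_j,a_j,2^{-j})$ to obtain a function $f_j$ and a sample size $n_j\ge j$.

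On $H_j$, let $\mu$ be the image of $a_jf_j\lambda$ under the dilation and translation taking $E_0$ to $H_j$. Its density there is at most $2a_j4^{t_j}h_j^{-d}\le2$. These pieces have total mass at most $\sum_{j\ge1}2h_j^d<1$, and we spread the remaining mass uniformly over $H_0$. Let $m:=y_j$ on the image of $E_{t_j}$ in $H_j$, let $m:=0$ elsewhere, and let $Y:=m(X)$. The image of $E_{t_j}$ has mass at most $2a_j2^{-t_j}=2j/(t_jy_j)$. Hence
\[
\E\Phi(Y)\le\Phi(0)+\sum_{j\ge1}2j\,2^{-j}<\infty .
\]

The weights $W_{n,i}$ are invariant under dilations and translations, so Proposition~\ref{prop:block} applies to each block. As the labels are nonnegative, with probability at least $1-2^{-j}$ we have
\begin{equation}\label{eq:diverge}
\int\mh_{n_j}\,d\mu\ge y_j\cdot c\,a_jt_j2^{-t_j}=cj .
\end{equation}
In particular, \eqref{eq:stone} fails for $g=m$.

Now take any $M$ and admissible $\rho$. After shrinking and rescaling a chart, we may assume that its image contains $[0,1]^d$ and that $\rho$ is within a factor $\kappa$ of the sup-norm distance in the chart. Transport $(X,Y)$ to $M$ through this chart. The density with respect to $\lambda_M$ is bounded and compactly supported. Each weight changes by a factor of at most $\kappa^{2d}$, so \eqref{eq:diverge} holds with $c\kappa^{-2d}$ in place of $c$. By the Borel--Cantelli lemma,
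\[
J_{n_j,1}\ge\int\mh_{n_j}\,d\mu-\E Y\to\infty\qquad\text{almost surely.}
\]

\textbf{The case $p>1$.} Let $X$ have any bounded, compactly supported density. Choose $y_j\ge2^j$ with $\Phi(y_j)\le2^{-j}y_j^p$ for $j\ge1$. Let $m:=y_j$ on disjoint sets of probability $y_j^{-p}$, let $m:=0$ elsewhere, and let $Y:=m(X)$. Then $\E\Phi(Y)<\infty$ and $m\notin L_p(\mu)$. Each $\mh_n$ is a bounded function, so $J_{n,p}=\infty$ for every $n$. \qed

\section{Application to Ensembles on Arbitrary Manifolds}

Let $Y\in\{\pm1\}$. Following \cite{ws}, a \emph{weighted random partition} consists of a random parameter $\theta$, a partition $\mathcal P_\theta$ of $M$, and a weight $\alpha(\theta)\ge0$. Write $\mathcal P_\theta[z]$ for the cell containing $z$. The associated ensemble of histogram classifiers predicts $\sgn(\uh_n(x))$, where $\sgn(0):=1$ and
\[
\uh_n(x):=\E_\theta\Big[\alpha(\theta)\sum_{i=1}^nY_i\,\I\{x\in\mathcal P_\theta[X_i]\}\Big].
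\]
The \emph{kernel} of the ensemble is $\E_\theta[\alpha(\theta)\I\{x\in\mathcal P_\theta[z]\}]$. Wang and Scott \cite[Theorem 5.2]{ws} showed that a suitably weighted random hyperplane arrangement on $\mathbb S^d$ has kernel $\dist_{\mathbb S^d}^{-d}$.

On a general manifold, it is enough to realize the Hilbert kernel of some admissible metric. Fix a smooth embedding $\iota:M\to\R^{d'}$, which exists by Whitney's theorem, and let
\[
\rho_\iota(x,z):=\sum_{j=1}^{d'}|\iota_j(x)-\iota_j(z)|.
\]
An embedding is a homeomorphism onto its image and is locally bi-Lipschitz, so $\rho_\iota$ is admissible.

\begin{definition}[Random grid partition]\label{def:grid}
Draw $s$ from the standard exponential distribution. Given $s$, cut each coordinate axis of $\R^{d'}$ at the points of an independent Poisson process of rate $s$. This divides $\R^{d'}$ into half-open boxes. Let $\theta$ consist of $s$ and the cuts, let $\mathcal P_\theta$ consist of the nonempty preimages of the boxes under $\iota$, and let $\alpha(\theta):=e^ss^{d-1}/(d-1)!$.
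\end{definition}

\begin{proposition}\label{prop:grid}
The kernel of the random grid partition is $\rho_\iota^{-d}$.
\end{proposition}
\begin{proof}
The points $x$ and $z$ share a cell exactly when no cut separates any of their coordinates. Given $s$, this has probability $e^{-s\rho_\iota(x,z)}$. The kernel is therefore
\[
\frac1{(d-1)!}\int_0^\infty s^{d-1}e^{-s\rho_\iota(x,z)}\,ds=\rho_\iota(x,z)^{-d},
\]
where both sides are infinite if $x=z$.
\end{proof}

\begin{corollary}\label{cor:ensemble}
Suppose that $X$ has a density on $M$. Almost surely, the ensemble of Definition~\ref{def:grid} satisfies $\sgn(\uh_n(X_i))=Y_i$ for all $i\le n$, and
\[
\Pr\{\sgn(\uh_n(X))\ne Y\,|\,D^n\}\to\inf_{\phi:M\to\{\pm1\}\ \mathrm{measurable}}\Pr\{\phi(X)\ne Y\}.
\]
On $\mathbb S^d$, the same is true of the hyperplane ensemble of \cite{ws}.
\end{corollary}
\begin{proof}
In both cases $\uh_n(x)=\sum_iY_iK(x,X_i)$, where $K$ is the Hilbert kernel of an admissible metric. At $x=X_i$, the $i$-th term is infinite with the sign of $Y_i$, and the other terms are finite. This proves interpolation. At all other points, $\uh_n$ has the sign of $\mh_n$. The excess risk is thus
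\[
\int|m|\,\I\{\sgn(\mh_n)\ne\sgn(m)\}\,d\mu\le J_{n,1},
\]
which tends to zero almost surely by Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

The manifold-Hilbert kernel estimate can oscillate forever at almost every point, yet its integrated error converges almost surely. The exact moment condition is $\E|Y|^p<\infty$ for $p>1$ and $\E|Y|\log(e+|Y|)<\infty$ for $p=1$. Because the proof does not depend on the global geometry, it also yields strongly consistent interpolating ensembles on every Riemannian manifold.

Some limitations remain. We keep the assumption that $X$ has a density, and we give no rate of convergence. The ensembles are infinite and their partitions do not depend on the data. On a general manifold they realize the Hilbert kernel of $\rho_\iota$, which need not be that of the geodesic distance. Finally, the density in Section~\ref{sec:lower} is bounded but irregular at many scales. It would be interesting to characterize the densities for which a first moment suffices.

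\end{document}
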